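\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\An}{\mathcal{A}_n}

\title{Multiplex matchability via the Cauchy--Schwarz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Pantazis et al.\ \cite{PSPLPL} that graph matching
locates a noisy multiplex template in a larger multiplex background, even when
some channels are uninformative or anti-correlated. We give a short proof from
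first principles. When a false alignment is compared with the true one, each
independent input enters at most two terms, so the Cauchy--Schwarz inequality
reduces the problem to the first two moments of a single term. The proof gives
explicit constants and allows any number of channels. The method also covers
coupled source channels and the second error model of \cite{PSPLPL}, where we
show that an extra hypothesis is needed.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Multiplex graphs, graph matching,
matchability, Finner's inequality}

\section{Introduction and Background}

A multiplex network records several kinds of relation, called channels, on one
set of vertices. To find a small noisy template inside a large network of this
kind, Pantazis, Sussman, Park, Li, Priebe and Lyzinski \cite{PSPLPL} add up the
graph matching objectives of the channels, extending the matched filters of
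\cite{SPPL}. Their main theorem says that the optimum is the true copy of the
template with high probability, provided the positively correlated channels
outnumber the negatively correlated ones by a sufficient margin.

The task we consider here is to prove this theorem as simply as possible. The
proof in \cite{PSPLPL} has two stages. It conditions on the latent source graphs
and applies McDiarmid's inequality to the noise. It then applies that inequality
again, channel by channel, to show that the sources are typical, and combines
the two estimates inside a union bound.

The obstacle in such proofs is that the terms of the objective are dependent
along the orbits of a false alignment. In the single-channel literature this has
been handled by martingale inequalities of bounded-difference type
\cite{SPPL,LS}, by three-coloring a dependency graph \cite{OGE}, and by
comparing the generating function of each orbit with that of a two-cycle
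\cite{CK,HSY}. We need none of these devices. We average over the sources and
the noise together, and use only that \emph{each input is read at most twice}.
Cauchy--Schwarz then lets us treat the terms as independent, at the cost of a
factor of two in the exponent. The only other analytic tools are Markov's
inequality and $\exp(x)\le 1+x+x^2$ for $|x|\le1$.

The inequality we use (Lemma~\ref{lem:cs}) is the simplest case of Finner's
inequality \cite{Fin}, and its role in tail bounds is known from read-$k$
families \cite{GLSS}; we include its short standard proof. The union bound, the
count of moved pairs and the covariance formula for the mean are also standard;
see \cite{CK}, whose two-cycle comparison is the closest precedent for our
factor of two. Our contribution is the application of this inequality to
matchability, which we have not seen before.

The complete proof of the main theorem consists of Sections~\ref{sec:gm}
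and~\ref{sec:ms} and Appendices~\ref{app:union} and~\ref{app:ms}. The rest of
the paper treats variants of the model.

\medskip
\noindent{\bf Notation:} We write $[n]=\{1,\dots,n\}$, and $\Pi_n$ for the set
of $n\times n$ permutation matrices. The centered adjacency matrix of a graph
has entry $1$ at edges, $-1$ at non-edges and $0$ on the diagonal. Its entries
are indexed by unordered pairs $e=\{u,v\}$, and $\sigma e=\{\sigma(u),\sigma(v)\}$
for an injection $\sigma$. Throughout, $4\le m\le n$.

\subsection{Multiplex graph matching}\label{sec:gm}

Let ${\bf H}=(H_1,\dots,H_c)$ be a template on $[m]$ and
${\bf G}=(G_1,\dots,G_c)$ a background on $[n]$, with centered adjacency
matrices $A_i$ and $B_i$. The true alignment is the inclusion $\id:[m]\to[n]$.
As in \cite{PSPLPL}, the failure event is
\[
\An=\Big\{\argmin_{P\in\Pi_n}\sum_{i=1}^c
\|(A_i\oplus{\bf 0}_{n-m})P-PB_i\|_F^2\ \not\subset\
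\{I_m\oplus Q:Q\in\Pi_{n-m}\}\Big\}.
\]
Expanding the squares, the objective is a constant minus $4S(\sigma)$, where
$\sigma:[m]\to[n]$ is the injection defined by $P(u,\sigma(u))=1$ and
\[
S(\sigma)=\sum_{i=1}^c\sum_{e\in\binom{[m]}2}A_i(e)B_i(\sigma e).
\]
So on $\An$ some injection $\sigma\ne\id$ has $X_\sigma:=S(\id)-S(\sigma)\le0$.
With $\Delta_\sigma=\{e\in\binom{[m]}2:\sigma e\ne e\}$ the set of moved pairs,
\begin{equation}\label{eq:gap}
X_\sigma=\sum_{i=1}^c\sum_{e\in\Delta_\sigma}Y_{i,e},
\qquad Y_{i,e}=A_i(e)\big(B_i(e)-B_i(\sigma e)\big)\in\{-2,0,2\}.
\end{equation}

In each model below we find $\kappa,V>0$ such that
\begin{equation}\label{eq:tail}
\p(X_\sigma\le0)\le\exp\Big(-\frac{|\Delta_\sigma|\,\kappa^2}{16V}\Big)
\qquad\text{for all }\sigma\ne\id.
\end{equation}
Given Eq.~(\ref{eq:tail}), a union bound (Appendix~\ref{app:union}) shows that
\begin{equation}\label{eq:union}
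m\kappa^2\ge256\,V\log n\quad\Longrightarrow\quad\p(\An)\le2n^{-2}.
\end{equation}

\section{Multiplex Matchability}

\subsection{MS model matchability}\label{sec:ms}

In the \emph{source multiplex} (MS) model, each channel has its own source graph
$W_i\sim\ER(n,p_i)$. We take the sources to be independent, as in the
simulations of \cite{PSPLPL}; other joint laws are treated in
Section~\ref{sec:coupled}. The graph $G_i$ is $W_i$ with each pair flipped (edge
to non-edge or the reverse) with probability $q_i$. The graph $H_i$ is the
induced subgraph $W_i[m]$ with each pair flipped with probability $s_i$. The
flips are independent of each other and of the sources.

Put $w_i=(1-2s_i)(1-2q_i)$. Then $\Ex[A_i(e)B_i(e)]=w_i$ and
$\Ex A_i(e)\,\Ex B_i(e)=w_i(2p_i-1)^2$, so
\[
\kappa_i:=\Cov(A_i(e),B_i(e))=4p_i(1-p_i)w_i .
\]
Whatever the signs of the individual $\kappa_i$, we show in
Appendix~\ref{app:ms} that
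\begin{equation}\label{eq:ms}
\text{if }\kappa:=\sum_{i=1}^c\kappa_i>0,\text{ then Eq.~(\ref{eq:tail}) holds
with }V=c.
\end{equation}

Now fix constants $p\in(0,1/2]$, $\alpha\in(0,1)$ and $\beta>0$, and suppose
that all $p_i=p$ and that $m^\alpha\ge\beta\log n$. Let $s,q<1/2$. Suppose that
$c_1$ channels have $(s_i,q_i)=(s,q)$, that $c_2$ channels have
$(s_i,q_i)=(s,1-q)$, and that in each remaining channel $s_i$ or $q_i$ is $1/2$.
The parameters $s,q,c,c_1,c_2$ may vary with $n$. Then
\[
\kappa=16p(1-p)(1/2-s)(1/2-q)(c_1-c_2).
\]
Set $\gamma=3/(p\sqrt\beta)$, and consider the condition
\begin{equation}\label{eq:cond}
(1/2-s)(1/2-q)(c_1-c_2)>\gamma\sqrt{m^{\alpha-1}c}.
\end{equation}
It gives $\kappa>8p\gamma\sqrt{m^{\alpha-1}c}$, and hence
\begin{equation}\label{eq:enough}
m\kappa^2>64p^2\gamma^2m^\alpha c\ge576\,c\log n,
\end{equation}
so Eq.~(\ref{eq:union}) applies. If $s,q,c,c_1,c_2$ are fixed and $c_1>c_2$, then
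Condition~(\ref{eq:cond}) holds for all large $n$, since $m\to\infty$ and
$\alpha<1$. This proves the main theorem of \cite{PSPLPL}.

\begin{theorem}[{\cite[Theorem 1]{PSPLPL}}]\label{thm:ms}
In the setting above, Condition~(\ref{eq:cond}) implies $\p(\An)\le2n^{-2}$. If
$s,q,c,c_1,c_2$ do not vary with $n$ and $c_1>c_2$, then this bound holds for all
sufficiently large $n$.
\end{theorem}

The statement in \cite{PSPLPL} has the bound $4n^{-2}$, and also assumes
$c\le n$ and $mp^2\ge\xi\log n$ for a constant $\xi$. Our standing assumption
$m\ge4$ is automatic for large $n$.

\subsubsection{When the sources are coupled}\label{sec:coupled}

The setup in \cite{PSPLPL} specifies only the marginal laws of the $W_i$, so we
also record what holds for an arbitrary joint law. With $L=\sum_i|w_i|$, we show
in Appendix~\ref{app:coupled} that for any coupling of the sources,
\begin{equation}\label{eq:coupled}
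\text{if }\kappa>0,\text{ then Eq.~(\ref{eq:tail}) holds with }V=c+L^2/4.
\end{equation}
In the setting of Theorem~\ref{thm:ms}, suppose also that
$c_1-c_2\ge\delta(c_1+c_2)$ for a constant $\delta>0$, and that
$mp^2\ge\xi\log n$ with $\xi=32/\delta^2$. Then $\kappa\ge2p\delta L$, so
$m\kappa^2\ge128L^2\log n$. Averaging this with Eq.~(\ref{eq:enough}) gives
$m\kappa^2\ge256V\log n$. Thus Theorem~\ref{thm:ms} holds for \emph{every}
coupling in this range, which includes $c_2=0$ and all fixed channel counts.

When $c_2/c_1\to1$, the statement can be false for coupled sources
(Appendix~\ref{app:examples}), so there it must be read with independent
sources. The argument in \cite{PSPLPL} uses only lower bounds on the number of
mismatched source pairs, and these do not control channels with $w_i<0$. In our
proof the signs play no role.

\subsection{ME model matchability}\label{sec:me}

In the \emph{error multiplex} (ME) model, all channels share one source
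$W\sim\ER(n,p)$, with $p=p(n)\le1/2$. To form $H_i$, flip each edge of $W[m]$
with probability $s_i$ and each non-edge with probability $q_i$. To form $G_i$
from $W$, use probabilities $r_i$ and $t_i$ in the same way. Given $W$, all flips
are independent. Put
\[
\lambda=\sum_{i=1}^c(1-s_i-q_i)(1-r_i-t_i),\qquad
b=\sum_{i=1}^c(q_i-s_i)(1-r_i-t_i).
\]
We show in Appendix~\ref{app:me} that
\begin{equation}\label{eq:me}
\text{if }\kappa:=4p(1-p)\lambda>0,\text{ then Eq.~(\ref{eq:tail}) holds with }
V=c+\max(\lambda^2,b^2).
\end{equation}
If $b^2\le K\max(c,\lambda^2)$ with $K\ge1$, then $V\le2K\max(c,\lambda^2)$.
Since $\kappa\ge2p\lambda$, Eq.~(\ref{eq:union}) then applies once
$mp^2\lambda^2\ge128K\max(c,\lambda^2)\log n$. This yields the following.

\begin{theorem}\label{thm:me}
In the ME model, suppose that $m^\alpha\ge\beta\log n$ and that
$b^2\le K\max(c,\lambda^2)$ for a constant $K\ge1$. Put $\xi=128K$ and
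$\gamma=\sqrt{128K/\beta}$. If
\begin{equation}\label{eq:mecond}
mp^2\ge\xi\log n\qquad\text{and}\qquad p\lambda>\gamma\sqrt{m^{\alpha-1}c},
\end{equation}
then $\p(\An)\le2n^{-2}$.
\end{theorem}

In the notation of \cite[Theorem 2]{PSPLPL}, $\lambda=e_1e_2(c_3+c_4-c_1-c_2)$,
and Condition~(\ref{eq:mecond}) is the hypothesis of that theorem. Our extra
assumption on $b$ holds whenever $c$ is bounded, because $|b|\le c$, and whenever
all $s_i=q_i$. It cannot simply be dropped (Appendix~\ref{app:examples}). If
$e_1,e_2,c$ are fixed and $\lambda>0$, then $\lambda\ge e_1e_2$ and $V\le2c^2$,
so Eq.~(\ref{eq:union}) needs only $mp^2\ge128c^2(e_1e_2)^{-2}\log n$.

\section{Discussion}

For independent channels, our proof uses three properties of the model: distinct
pairs carry independent and identically distributed data, the entries are
bounded, and the covariances have a positive sum. The orbit structure of a false
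alignment and the realized source graphs are never examined.

We have not optimized constants. For one noiseless channel, the sharp threshold
is known under a mild density assumption \cite{SCW}, and it is natural to ask for
its analogue with many noisy channels. Like the theorems of \cite{PSPLPL}, our
statements concern the global optimum and say nothing about the cost of finding
it.

\appendix
\section{Appendix}

The first two subsections complete the proof of Theorem~\ref{thm:ms}. When
$\sigma$ is fixed, we write $\Delta=\Delta_\sigma$.

\subsection{Proof of Eq.~(\ref{eq:union})}\label{app:union}

Suppose that $\sigma$ moves exactly $k\ge1$ vertices. A moved vertex $u$ lies in
$m-1$ pairs, of which only $\{u,\sigma(u)\}$ can be fixed by $\sigma$. Hence
$|\Delta|\ge k(m-2)/2\ge km/4$, and Eq.~(\ref{eq:tail}) gives
$\p(X_\sigma\le0)\le n^{-4k}$. There are at most $\binom mk n^k\le n^{2k}$ such
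injections, so
\[
\p(\An)\le\sum_{k\ge1}n^{-2k}\le2n^{-2}.
\]

\subsection{Proof of Eq.~(\ref{eq:ms})}\label{app:ms}

\begin{lemma}[a case of \cite{Fin}]\label{lem:cs}
Let $f_1,\dots,f_r$ be nonnegative functions of independent, finite-valued random
variables $Z_1,\dots,Z_N$. If each $Z_j$ is an argument of at most two of the
functions, then $\Ex\prod_a\sqrt{f_a}\le\prod_a\sqrt{\Ex f_a}$.
\end{lemma}

\begin{proof}
Let $\Ex_N$ denote averaging over $Z_N$ alone. At most two factors depend on
$Z_N$, so Cauchy--Schwarz gives
$\Ex_N\prod_a\sqrt{f_a}\le\prod_a\sqrt{\Ex_Nf_a}$. The functions $\Ex_Nf_a$
satisfy the hypothesis with one variable fewer. Repeat until none is left.
\end{proof}

For each channel $i$ and pair $g\subset[n]$, let $Z_{i,g}=(A_i(g),B_i(g))$,
omitting the first entry if $g\not\subset[m]$. These variables are independent.
Fix $\sigma\ne\id$. The term $Y_{i,e}$ in Eq.~(\ref{eq:gap}) depends only on
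$Z_{i,e}$ and $Z_{i,\sigma e}$. Since $\sigma$ is injective on pairs, each
$Z_{i,g}$ enters at most two terms: the one with $e=g$ and the one with
$\sigma e=g$.

For $e\in\Delta$, the sign $B_i(\sigma e)$ is a copy of $B_i(e)$ that is
independent of $Z_{i,e}$. Therefore
\[
\Ex Y_{i,e}=\kappa_i,\qquad
\Ex Y_{i,e}^2=4\,\p\big(B_i(e)\ne B_i(\sigma e)\big)\le2.
\]
Take $z=\kappa/(4c)\le1/4$. As $|zY_{i,e}|\le1$, we have
\[
\Ex\exp(-zY_{i,e})\le1-z\kappa_i+2z^2\le\exp(-z\kappa_i+2z^2).
\]
Markov's inequality and Lemma~\ref{lem:cs} now give
\begin{align*}
\p(X_\sigma\le0)\le\Ex\exp(-zX_\sigma/2)
&\le\prod_{i=1}^c\prod_{e\in\Delta}\sqrt{\Ex\exp(-zY_{i,e})}\\
&\le\exp\Big(|\Delta|\big(-z\kappa/2+cz^2\big)\Big)
=\exp\Big(-\frac{|\Delta|\kappa^2}{16c}\Big).
\end{align*}
This completes the proof of Theorem~\ref{thm:ms}.

\subsection{Proof of Eq.~(\ref{eq:coupled})}\label{app:coupled}

Here and in Appendix~\ref{app:me} we use Hoeffding's lemma \cite{Hoe}: if $U$
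lies in an interval of length $\ell$, then
$\Ex\exp(y(U-\Ex U))\le\exp(y^2\ell^2/8)$ for all real $y$.

Let $C_i$ be the centered adjacency matrix of $W_i$, and put
$U_{i,e}=1-C_i(e)C_i(\sigma e)\in\{0,2\}$. Given the sources ${\bf W}$, the
$Z_{i,g}$ are independent, and $Y_{i,e}$ has mean $w_iU_{i,e}$. So
Lemma~\ref{lem:cs} and Hoeffding's lemma give
\begin{equation}\label{eq:quenched}
\Ex[\exp(-zX_\sigma/2)\mid{\bf W}]
\le\exp\big(-z\,\Ex[X_\sigma\mid{\bf W}]/2+cz^2|\Delta|\big).
\end{equation}
Here $\Ex[X_\sigma\mid{\bf W}]=|\Delta|\kappa+\sum_iw_iR_i$, where
$R_i=\sum_{e\in\Delta}(U_{i,e}-\Ex U_{i,e})$. The same two lemmas, applied to the
independent entries of the single matrix $C_i$, give
$\Ex\exp(yR_i/2)\le\exp(y^2|\Delta|/4)$ for all real $y$. By convexity,
\[
\Ex\exp\Big(-\frac z2\sum_iw_iR_i\Big)
\le\sum_i\frac{|w_i|}L\,\Ex\exp\Big(-\frac{zL\sgn(w_i)}2R_i\Big)
\le\exp\big(z^2L^2|\Delta|/4\big).
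\]
Hence $\Ex\exp(-zX_\sigma/2)\le\exp(|\Delta|(-z\kappa/2+Vz^2))$. Take
$z=\kappa/(4V)$ and apply Markov's inequality.

\begin{rem}
Eq.~(\ref{eq:quenched}) also contains the bound of \cite{PSPLPL} for non-random
sources, and it remains valid when absent vertices are padded with zeros. Suppose
that $\Ex X_\sigma\ge8k\sqrt{cm\log n}$ whenever $\sigma$ moves $k$ vertices,
which is weaker than the assumption made there. Since $|\Delta|\le km$, the
choice $z=\Ex X_\sigma/(4c|\Delta|)$ gives $\p(X_\sigma\le0)\le n^{-4k}$, and
Appendix~\ref{app:union} gives $\p(\An)\le2n^{-2}$.
\end{rem}

\subsection{Proof of Eq.~(\ref{eq:me})}\label{app:me}

Let $C$ be the centered adjacency matrix of $W$. For $e\in\Delta$ put
$Y_e=\sum_iY_{i,e}$. We have
\begin{align*}
\Ex[A_i(e)\mid W]&=(q_i-s_i)+(1-s_i-q_i)C(e),\\
\Ex[B_i(e)-B_i(\sigma e)\mid W]&=(1-r_i-t_i)\big(C(e)-C(\sigma e)\big),
\end{align*}
so $\mu_e:=\Ex[Y_e\mid W]=(b+\lambda C(e))(C(e)-C(\sigma e))$. This variable has
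mean $\kappa$. Its values $0$ and $2(\lambda\pm b)$ lie in an interval of length
$4\max(\lambda,|b|)$. Given $W$, the $c$ summands of $Y_e$ are independent, so
two uses of Hoeffding's lemma give
\[
\Ex\exp(-zY_e)\le\Ex\exp(-z\mu_e+2cz^2)\le\exp(-z\kappa+2Vz^2).
\]
The vectors $(Z_{i,g})_{i\in[c]}$ are independent as $g$ varies, and each enters
at most two of the $Y_e$. Lemma~\ref{lem:cs} therefore gives
$\Ex\exp(-zX_\sigma/2)\le\exp(|\Delta|(-z\kappa/2+Vz^2))$. Take $z=\kappa/(4V)$
as before.

\subsection{Details for the two counterexamples}\label{app:examples}

In both examples $p=1/2$, and for large $n$ we have $c\le n$,
$m^\alpha\ge\beta\log n$ and $mp^2\ge\xi\log n$, whatever the constants.

\medskip
\noindent{\bf Coupled sources in the MS model.} Take $m=\lfloor n^{1/4}\rfloor$,
$s=q=0$, $c_2=m^3$, $c_1=m^3+m^2$ and $c=c_1+c_2$. Condition~(\ref{eq:cond})
holds for large $n$ with any constant $\gamma$. Let the first $c_1$ channels
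share one source, and let the other $c_2$ share a second, independent source. If
$\sigma$ sends $1$ to $m+1$ and fixes the other vertices, then
$X_\sigma=2(c_1N-c_2N')$ with $N,N'$ independent $\mathrm{Bin}(m-1,1/2)$
variables. With probability tending to $1/2$ we have $N<N'$, and then
\[
c_1N-c_2N'\le(c_1-c_2)N'-c_1\le m^2(m-1)-c_1<0.
\]
Hence $\liminf\p(\An)\ge1/2$.

\medskip
\noindent{\bf Large $b$ in the ME model.} Take $m=\lfloor n^{1/7}\rfloor$,
$c=m^7$, $s_i=r_i=t_i=0$ and $q_i=1-m^{-3}$. Then $\lambda=m^4$, so
Condition~(\ref{eq:mecond}) holds for large $n$ with any constants $\gamma,\xi$.
Let $N$ be the total number of non-edges in $H_1,\dots,H_c$. Since
$\Ex N\le c/(2m)$, we have $N<c/2$ with probability at least $1-1/m$. Every $B_i$
equals $C$, so $|S(\sigma)-c\sum_eC(\sigma e)|\le2N$ for all $\sigma$. With
probability tending to $1/2$, the graph $W$ has more edges on
$\{m+1,\dots,2m\}$ than on $[m]$. When both events occur, the shift
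$\sigma(u)=u+m$ satisfies $S(\sigma)-S(\id)\ge2c-4N>0$. Again
$\liminf\p(\An)\ge1/2$.

\end{document}
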